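\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathtools,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{titlesec}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\titleformat{\section}[block]{\normalfont\filcenter}{\large\Roman{section}.}{.7em}{\large\scshape}
\titleformat*{\paragraph}{\itshape\mdseries}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\limspec}{limspec}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
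\newcommand{\MP}{\mathrm{MP}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dm}{d_{\min}}
\newcommand{\X}[1]{X^{(#1)}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wick}[1]{\mathopen{:}\,#1\,\mathclose{:}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bfseries\scshape Hadamard products of sample covariance matrices without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eigenvalues of $M=\bigodot_{i=1}^k\frac1{d_i}\X{i}{\X{i}}^\top$, where $k\geqslant2$ is fixed, the $n\times d_i$ matrices $\X{i}$ are centered, every $d_i\to\infty$ and $n/(d_1\cdots d_k)\to\gamma\in(0,\infty)$. Neither the matrices nor their rows are assumed independent. If the entries jointly satisfy a Poincar\'e inequality with bounded constant, or more generally if all flattenings of their cumulant tensors are bounded, the empirical eigenvalue distribution is almost surely asymptotic to a deterministic measure that depends only on their covariance. This is false for $k=1$. We obtain the same conclusion in probability for two linear models that may have only two moments. Our result contains the theorem of Benigni and Zaklani on independent factors with independent rows.
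\end{abstract}

\section{Introduction and main results}

Sample covariance matrices, which go back to Wishart \cite{Wis28}, are among the oldest objects of random matrix theory. Marchenko and Pastur \cite{MP67} found the limiting eigenvalue distribution of $\frac1dXX^\top$ when $X\in\R^{n\times d}$ has i.i.d.\ standardized entries and $n/d\to\gamma$, and much of the later theory asks how much of this independence is needed; see \cite{BS10}. Bai and Zhou \cite{BZ08} showed that independent rows suffice if their quadratic forms concentrate. Dependent rows have been treated in linear models, for instance in \cite{HP25,Dei26}, and Hermitian matrices with decaying correlations in \cite{EKS19}. Some structural hypothesis of this kind is unavoidable. If $O$ is Haar distributed on $\mathrm{SO}(n)$, then $X=\sqrt n\,O$ has uncorrelated standardized entries and satisfies a Poincar\'e inequality with bounded constant, and yet $\frac1nXX^\top=\Id$.

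Entrywise products of sample covariance matrices occur in quantum information, as Gram matrices of product states \cite{AHH12}, and in machine learning, through polynomial kernels \cite{DLMY23,PWZ24} and the neural tangent kernel \cite{BP25}. For matrices $\X{i}\in\R^{n\times d_i}$, the model is
\[
M=\bigodot_{i=1}^k\frac1{d_i}\X{i}{\X{i}}^\top,\qquad (A\odot B)_{pq}=A_{pq}B_{pq}.
\]
Extending \cite{AB25}, Benigni and Zaklani \cite[Theorem 1.5]{BZ26} identified its limiting spectrum when the $\X{i}$ are independent and each has independent rows, with a common bounded covariance and summable fourth cumulants. For independent isotropic factors, the number $k$ has been allowed to grow \cite{Lyt18,CYY22,Yua26}. Tensors built from a single vector are studied in \cite{Tie17,BVZ21,Yas23,Dia26,CM26}, the paper \cite{BP25} treats two factors of which one is a nonlinear function of the other, and \cite{FMPW26} proves local laws for a general class of sample vectors. In all of these works the $n$ samples are independent.

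We show that, as soon as $k\geqslant2$, independence can be dropped altogether, both between the samples and between the factors. The obstruction seen above for $k=1$ disappears, and the covariance of the entries determines the spectrum. We keep the scaling of \cite{BZ26}.

\begin{assumption}\label{ass:dim}
The integer $k\geqslant2$ is fixed. As $n\to\infty$, we have $\dm\coloneqq\min_id_i\to\infty$ and $n/N\to\gamma\in(0,\infty)$, where $N\coloneqq d_1\cdots d_k$.
\end{assumption}

Let $\bx\in\R^{n(d_1+\dots+d_k)}$ be the vector of all entries of $\X{1},\dots,\X{k}$, and let $\kappa_r(\bx)=(\kappa(x_{\alpha_1},\dots,x_{\alpha_r}))_{\alpha_1,\dots,\alpha_r}$ be its $r$-th cumulant tensor. A \emph{flattening} of a tensor is a matrix obtained by splitting its indices into two groups, one labelling rows and the other columns. It is \emph{proper} if both groups are nonempty.

\begin{assumption}\label{ass:law}
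The vector $\bx$ is centered and one of the following holds, with constants independent of $n$.
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item For each $r\geqslant2$, every proper flattening of $\kappa_r(\bx)$ has operator norm at most $C_r$.
\item We have $\bx=L\bxi$, where $L$ is a deterministic matrix with $\|L\|\leqslant C$, and $\bxi$ has independent centered entries of variance one whose squares are uniformly integrable (over all entries and all $n$).
\item We have $\X{i}=A^{(i)}Z^{(i)}$, where $A^{(i)}\in\R^{n\times m_i}$ is deterministic with $\|A^{(i)}\|\leqslant C$. The matrices $Z^{(i)}$ are independent, with independent centered rows $\bz^{(i)}_s$ whose covariances satisfy $\|\Sigma^{(i)}_s\|\leqslant C$, and
\[
\delta_n\coloneqq\max_{i,s}\sup_{\|B\|\leqslant1}\frac1{d_i}\E\left|{\bz_s^{(i)}}^\top B\bz_s^{(i)}-\Tr B\Sigma_s^{(i)}\right|\xrightarrow[n\to\infty]{}0.
\]
\end{enumerate}
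\end{assumption}

Condition (H1) involves no independence. It holds whenever $\bx$ satisfies a Poincar\'e inequality with bounded constant (Lemma \ref{lem:examples}). It therefore covers uniformly log-concave laws, submatrices of $\sqrt n\,O$, and the centered images of such vectors under maps with bounded Lipschitz constant. The factors may be nonlinear functions of each other, as in the neural tangent kernel. Conditions (H2) and (H3) do not require any moment of order above two. The hypotheses of \cite{BZ26} imply (H3) with $A^{(i)}=\Id$ and $\delta_n=O(\dm^{-1/2})$, by \cite[Lemma 2.5]{BZ26}.

In all three cases the covariance matrix of $\bx$ has bounded norm. We use it to define the approximating measure.

\begin{definition}\label{def:mu}
For $p,q\in[n]$ and $\bu,\bv\in[\bd]\coloneqq[d_1]\times\dots\times[d_k]$, consider the permanent
\begin{equation}\label{eq:perm}
\cC_{p\bu,q\bv}=\sum_{\sigma\in S_k}\prod_{i=1}^k\E\left[x^{(i)}_{pu_i}\,x^{(\sigma(i))}_{qv_{\sigma(i)}}\right].
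\end{equation}
Let $Y$ be a centered Gaussian $n\times N$ matrix with $\E[Y_{p\bu}Y_{q\bv}]=\frac1N\cC_{p\bu,q\bv}$. For $\operatorname{Im}\zeta>0$, let $G_1\in\mathbb C^{n\times n}$ and $G_2\in\mathbb C^{N\times N}$ be the unique matrices with positive definite imaginary parts that solve the Dyson equation
\begin{equation}\label{eq:dyson}
-G_1^{-1}=\zeta+\E[YG_2Y^\top],\qquad -G_2^{-1}=\zeta+\E[Y^\top G_1Y].
\end{equation}
We denote by $\mu^{\cC}_n$ the probability measure on $[0,\infty)$ such that $\frac1n\Tr G_1=\int\frac{\zeta}{x-\zeta^2}\,\mu_n^{\cC}(\dd x)$.
\end{definition}

We explain in Section II why these objects exist and why the $\mu_n^\cC$ are supported in a fixed compact set.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:dim} and \ref{ass:law}, the L\'evy distance between the empirical eigenvalue distribution of $M$ and $\mu_n^\cC$ tends to zero in probability. The convergence is almost sure under \textup{(H1)}, and also under \textup{(H3)} if every $A^{(i)}=\Id$.
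\end{theorem}

Means of low rank can be added, since adding to $\X{i}$ a matrix of rank $o(d_i)$ changes $M$ by a matrix of rank $o(n)$.

To describe explicit limits, we write $\mu\circledast\nu$ for the law of a product of independent variables with laws $\mu$ and $\nu$, and $\boxtimes$ for free multiplicative convolution.

\begin{definition}\label{def:mp}
For a compactly supported probability measure $\nu$ on $[0,\infty)$, let $\MP_\gamma(\nu)$ be the probability measure whose Stieltjes transform $s$ solves
\[
-\frac1{s(z)}=z-\int\frac{t\,\nu(\dd t)}{1+\gamma ts(z)}.
\]
It is the limiting spectrum of $\frac1N\Gamma T\Gamma^\top$, where $\Gamma\in\R^{n\times N}$ has i.i.d.\ standard Gaussian entries and $T\succeq0$ is bounded with limiting spectrum $\nu$ \cite{MP67,BS10}.
\end{definition}

\begin{corollary}\label{cor:sep}
Under Assumptions \ref{ass:dim} and \ref{ass:law}, suppose that $\E[x^{(i)}_{pu}x^{(j)}_{qv}]=\mathbf 1_{i=j}R^{(i)}_{pq}\Sigma^{(i)}_{uv}$ for positive semi-definite matrices $R^{(i)},\Sigma^{(i)}$ of bounded norm. If $\limspec(\Sigma^{(i)})=\mu_i$ and $\limspec(R^{(1)}\odot\dots\odot R^{(k)})=\rho$, then, with the modes of convergence of Theorem \ref{thm:main},
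\[
\limspec(M)=\rho\boxtimes\MP_\gamma(\mu_1\circledast\dots\circledast\mu_k).
\]
\end{corollary}

Taking (H3) with $A^{(i)}=R^{(i)}=\Id$ gives $\rho=\delta_1$, and we recover the theorem of \cite{BZ26} for $k\geqslant2$, almost sure convergence included.\footnote{The limit is written $\mu^\gamma_{\MP}\boxtimes\nu$ in \cite{BZ26}. Definition \ref{def:mp} is the normalization that the Bai--Zhou theorem gives for the $n\times n$ matrix $M$. The fixed-point equation printed in \cite[Definition 1.4]{BZ26} corresponds to a covariance acting on the other side, and we do not use it.} For $k=1$ that theorem is an instance of \cite{BZ08}. If the rows form stationary time series, so that $R^{(i)}$ is Toeplitz with bounded symbol $f_i$, then by Szeg\H o's theorem $\rho$ is the law of the convolution $f_1*\dots*f_k$ at a uniform point of the circle.

The next corollary concerns correlated factors, such as $\X{i}=R^{1/2}ZB_i$ with one matrix $Z$ shared by all of them.

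\begin{corollary}\label{cor:dep}
Under Assumptions \ref{ass:dim} and \ref{ass:law}, suppose that $\E[x^{(i)}_{pu}x^{(j)}_{qv}]=R_{pq}(B_i^\top B_j)_{uv}$, where $R\succeq0$ and $B_i\in\R^{D\times d_i}$ have bounded norms and $D^k/(k!N)\to\theta\in(0,\infty)$. Put $K_i=B_iB_i^\top$ and suppose that
\[
\limspec(R^{\odot k})=\rho,\qquad\limspec\Big(\sum_{\sigma\in S_k}K_{\sigma(1)}\otimes\dots\otimes K_{\sigma(k)}\Big)=\lambda.
\]
Then $\nu=(1-\theta)\delta_0+\theta\lambda$ is a probability measure and $\limspec(M)=\rho\boxtimes\MP_\gamma(\nu)$, with the modes of convergence of Theorem \ref{thm:main}.
\end{corollary}

For example, if $R=\Id$ and all $B_i=\Id$, we find the Marchenko--Pastur law of shape $k!\gamma$, which is the familiar answer for Hadamard powers.

The Haar example shows that $k\geqslant2$ is necessary in Theorem \ref{thm:main}. One may also ask whether (H1) could be replaced by the fourth-moment variance bound that underlies \cite{BZ26}. It cannot, even if one of the two independence hypotheses is kept. Say that a random vector $\by$ has property (Q) if it is centered, has identity covariance, and satisfies $\Var(\by^\top B\by)\leqslant C\|B\|_\F^2$ for all $B$.

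\begin{proposition}\label{prop:counter}
Let $k=2$, $d_1=d_2=d=4^m$ and $n=d^2/2$, with $m\to\infty$. The conclusion of Theorem \ref{thm:main} fails
\begin{enumerate}[label=\textup{(\alph*)}]
\item for some independent $\X{1},\X{2}$, each of which has property \textup{(Q)} as a vector of $\R^{nd}$;
\item for some $\X{1}=\X{2}$ whose rows are i.i.d.\ and have property \textup{(Q)}.
\end{enumerate}
\end{proposition}

Our results are global and concern fixed $k$. They do not supersede the theorems for growing $k$ or the local laws cited above.

The proof under (H1) expands moments into tensor networks. Bounding a network by orienting its edges is an idea of Mingo and Speicher \cite{MS12}. Fan, Ma, Paquette and Wang \cite{FMPW26} apply it to cumulant tensors of independent samples, and a version of (H1) for a single sample appears in their Remark 2.2. Flattenings of the coefficient tensor of a matrix chaos, including Khatri--Rao products, are studied in \cite{BLNvH25}, and the suppression of crossings for correlated Gaussian matrices is the intrinsic freeness of \cite{BBvH23}. What we add is the observation that, for $k\geqslant2$, every network containing a cumulant of order three or more is negligible, whatever the structure of that cumulant (Lemmas \ref{lem:twolegs} and \ref{lem:twopartners}). Case (H3) uses Lindeberg's replacement method, as adapted to random matrices in \cite{Cha06}. Here one replacement is a perturbation of large rank, which requires an additional argument.

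\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\bx_p^{(i)}$ for the $p$-th row of $\X{i}$, and $\limspec$ for the weak limit of empirical eigenvalue distributions. The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_1$ denote the Euclidean, operator, Frobenius and trace norms. A flattening that is not proper is a vector, so its norm is the Frobenius norm of the tensor. Constants $C$ may change from line to line and never depend on $n$.

\section{Proof of the main results}

We have $M=UU^\top$, where $U$ is the $n\times N$ matrix with rows $N^{-1/2}\bx_p^{(1)}\otimes\dots\otimes\bx_p^{(k)}$. Fix $\zeta$ with $\eta=\operatorname{Im}\zeta>0$. For any $n\times N$ matrix $U$, set
\[
H_U=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},\qquad F(U)=\frac1n\Tr(H_U-\zeta)^{-1}=\frac{2\zeta}n\Tr(UU^\top-\zeta^2)^{-1}-\frac{N-n}{n\zeta}.
\]
Let $f_n$ be the last expression with the eigenvalue distribution of $UU^\top$ replaced by $\mu_n^\cC$. Once we know that the $\mu_n^\cC$ have uniformly bounded support, the Stieltjes continuity theorem, applied along subsequences, shows that Theorem \ref{thm:main} is equivalent to
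\begin{equation}\label{eq:goal}
F(U)-f_n\longrightarrow0\qquad\text{for each }\zeta,
\end{equation}
in the corresponding mode of convergence. We will often use the following perturbation bound.

\begin{lemma}\label{lem:pert}
If all but $\ell$ rows of $U-U'$ have norm at most $\eps$, then $|F(U)-F(U')|\leqslant C(\eps+\ell/n)$.
\end{lemma}
\begin{proof}
Changing $\ell$ rows changes $H_U$ by a matrix of rank at most $2\ell$, hence $F$ by at most $2\pi\ell/(n\eta)$, by eigenvalue interlacing. For the remaining rows, the resolvent identity gives
\begin{equation}\label{eq:tracenorm}
|F(U)-F(U')|\leqslant\frac{2\|U-U'\|_1}{n\eta^2}\leqslant\frac{2\sqrt{\rank(U-U')}\,\|U-U'\|_\F}{n\eta^2},
\end{equation}
which is at most $2\eps/\eta^2$ when every row of $U-U'$ has norm at most $\eps$.
\end{proof}

\paragraph{Wick products and the measure $\mu_n^\cC$.}
For random variables $(y_j)$ with all moments, write $y_J=\prod_{j\in J}y_j$. The Wick products are defined recursively by
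\begin{equation}\label{eq:wickdef}
y_J=\sum_{I\subset J}\wick{y_I}\ \E[y_{J\setminus I}],\qquad\wick{y_\emptyset}=1.
\end{equation}
We use two classical facts \cite{GS86,LM16}. As a polynomial, $\wick{y_J}$ satisfies $\partial_{y_j}\wick{y_J}=\wick{y_{J\setminus\{j\}}}$ for $j\in J$. For disjoint index sets $J_t$, we have the diagram formula
\begin{equation}\label{eq:diagram}
\E\prod_t\wick{y_{J_t}}=\sum_\pi\prod_{b\in\pi}\kappa(y_j:j\in b),
\end{equation}
where $\pi$ runs over the partitions of $\bigcup_tJ_t$ in which every block meets at least two of the $J_t$.

By \eqref{eq:diagram}, $\cC$ is the covariance of the variables $\wick{x^{(1)}_{pu_1}\cdots x^{(k)}_{pu_k}}$ when $\bx$ is replaced by a Gaussian vector with the same covariance. Hence $\cC\succeq0$ and $Y$ exists. Each term of \eqref{eq:perm} is a submatrix of a tensor product of $k$ blocks of the covariance of $\bx$. So $\|\cC\|\leqslant C$, and therefore $\|\E YY^\top\|+\|\E Y^\top Y\|\leqslant C$.

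Equation \eqref{eq:dyson} is the equation for the resolvent of an operator-valued semicircular element whose variance is the completely positive map $(G_1,G_2)\mapsto(\E[YG_2Y^\top],\E[Y^\top G_1Y])$. By \cite{HRS07} and \cite[Chapters 9 and 10]{MS17}, it has a unique solution with positive imaginary part, $\mu_n^\cC$ is supported in $[0,4\max(\|\E YY^\top\|,\|\E Y^\top Y\|)]$, and
\begin{equation}\label{eq:ncmom}
\int x^r\,\mu_n^\cC(\dd x)=\frac1n\sum_{\tau}\E\Tr\left(Y_{\tau(1)}Y_{\tau(2)}^\top\cdots Y_{\tau(2r-1)}Y_{\tau(2r)}^\top\right).
\end{equation}
Here $\tau$ runs over the non-crossing pairings of $[2r]$, $\tau(t)$ is the pair containing $t$, and distinct pairs carry independent copies of $Y$. By Wick's formula, the same sum over all pairings equals $\frac1n\E\Tr(YY^\top)^r$.

We next record sufficient conditions for (H1), for which we claim no novelty. Iterating a functional inequality on polynomials, as in (i), is a known device; see \cite{AW15,BK26}.

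\begin{lemma}\label{lem:examples}
A centered vector $\bx$ with finite moments satisfies \textup{(H1)} in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Var f(\bx)\leqslant C\,\E|\nabla f(\bx)|^2$ for every polynomial $f$;
\item $\bx=L\bxi$, where $\|L\|\leqslant C$ and the entries of $\bxi$ are independent with uniformly bounded moments of each order;
\item $\sup_{\alpha_1}\sum_{\alpha_2,\dots,\alpha_r}|\kappa(x_{\alpha_1},\dots,x_{\alpha_r})|\leqslant C_r$ for each $r\geqslant2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $\mathcal A$ be a tensor of order $a\geqslant1$ and put $P_{\mathcal A}=\sum_\alpha\mathcal A_\alpha\wick{x_{\alpha_1}\cdots x_{\alpha_a}}$. This polynomial is centered, and its derivative in $x_\beta$ is the sum of the $a$ polynomials $P_{\mathcal A'}$ obtained by fixing one index of $\mathcal A$ to be $\beta$. By induction, $\E P_{\mathcal A}^2\leqslant C^a(a!)^2\|\mathcal A\|_\F^2$. Now let $\mathcal B$ have order $a'\geqslant1$. By \eqref{eq:diagram}, $\E[P_{\mathcal A}P_{\mathcal B}]$ is the sum of $\langle\kappa_{a+a'}(\bx),\mathcal A\otimes\mathcal B\rangle$ and of terms in which $\mathcal A$ and $\mathcal B$ are paired through a tensor product of proper flattenings of lower cumulants. Induction on $a+a'$ and the Cauchy--Schwarz inequality give $|\langle\kappa_{a+a'}(\bx),\mathcal A\otimes\mathcal B\rangle|\leqslant C_{a+a'}\|\mathcal A\|_\F\|\mathcal B\|_\F$, which is (H1).

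For (ii), $\kappa_r(\bxi)$ is diagonal with bounded entries and $\kappa_r(\bx)=L^{\otimes r}\kappa_r(\bxi)$. Case (iii) is the Schur test.
\end{proof}

\paragraph{Computation of the moments.}
In this paragraph and the next we assume (H1). The moments of $M$ itself may diverge when the factors are correlated, so we first work with the $n\times N$ matrix
\[
V_{p\bu}=\frac1{\sqrt N}\wick{x^{(1)}_{pu_1}\cdots x^{(k)}_{pu_k}}.
\]

\begin{proposition}\label{prop:mom}
For each fixed $r\geqslant1$,
\begin{gather}
\frac1n\E\Tr(VV^\top)^r=\frac1n\E\Tr(YY^\top)^r+O(\dm^{-1/2})=\int x^r\,\mu_n^\cC(\dd x)+O(\dm^{-1/2}),\label{eq:mean}\\
\E\left|\frac1n\Tr(VV^\top)^r-\frac1n\E\Tr(VV^\top)^r\right|^4=O(n^{-2}).\label{eq:fluct}
\end{gather}
\end{proposition}

To prove this we express both quantities through networks. A \emph{network} is a finite multigraph without loops in which each edge carries an index and each vertex carries a tensor indexed by its incident edges. Its \emph{value} is the product of the entries of these tensors, summed over all indices. Given a total order of the vertices, the \emph{cost} of a vertex is the norm of the flattening that separates its edges to earlier vertices from its edges to later ones. The following bound is the principle behind \cite{MS12} and \cite[Lemma 5.4]{FMPW26}.

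\begin{lemma}\label{lem:network}
For any order, the absolute value of a network is at most the product of the costs.
\end{lemma}
\begin{proof}
Contracting the first $j$ vertices gives a vector indexed by the edges that join them to the other vertices. Passing from $j$ to $j+1$ multiplies this vector by the flattening at the next vertex, tensored with an identity. The initial vector is the scalar $1$ and the final one is the value.
\end{proof}

Let $\cT$ be the tensor with a \emph{row index} $p\in[n]$, a \emph{column index} $\bu\in[\bd]$ and $k$ \emph{legs} $\alpha_i\in[n]\times[d_i]$, defined by
\[
\cT_{p,\bu,\alpha_1,\dots,\alpha_k}=\frac1{\sqrt N}\prod_{i=1}^k\mathbf 1_{\alpha_i=(p,u_i)}.
\]
Contracting the $i$-th leg with $\X{i}$ for each $i$ gives $U$.

\begin{lemma}\label{lem:flat}
We have $\|\cT\|_\F=\sqrt n$. A proper flattening of $\cT$ has norm $\sqrt{n/N}$ if the column index is alone on its side. Otherwise its norm is $\prod_{i\in J}d_i^{-1/2}$, where $J$ is the set of legs on the side opposite to the column index. In particular, all proper flattenings are bounded, and those with legs on both sides have norm at most $\dm^{-1/2}$.
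\end{lemma}
\begin{proof}
There is one nonzero entry for each $(p,\bu)$, and it equals $N^{-1/2}$. Take the side containing $\bu$ to label the columns of the flattening. If $\bu$ is alone, the other side determines $(p,\bu)$, so the columns have disjoint supports, each of size $n$. If $\bu$ is not alone, its side determines $(p,\bu)$, so the rows have disjoint supports. A nonzero row fixes $p$ and $(u_i)_{i\in J}$, so it has $\prod_{i\notin J}d_i$ nonzero entries.
\end{proof}

By \eqref{eq:diagram},
\begin{equation}\label{eq:expansion}
\E\Tr(VV^\top)^r=\sum_\pi\val(\pi),
\end{equation}
where $\val(\pi)$ is the value of the following network. There are $2r$ copies of $\cT$, called \emph{sites}, joined in a cycle alternately by their column and row indices. The partition $\pi$ divides their $2rk$ legs into \emph{blocks}, each of which meets at least two sites. Each block $b$ is a further vertex, joined to its legs and carrying the corresponding subtensor $\kappa_b$ of $\kappa_{|b|}(\bx)$. The number of partitions depends only on $r$ and $k$.

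We will use three facts about costs.
\begin{itemize}
\item A block placed after one of its sites and before another costs $O(1)$, by (H1). Unless we say otherwise, each block is placed immediately after the first site it meets, and so costs $O(1)$.
\item A site with both an earlier and a later neighbor in the network costs $O(1)$, by Lemma \ref{lem:flat}.
\item Every site costs at most $\|\cT\|_\F=\sqrt n$.
\end{itemize}
A \emph{cyclic order} of the sites is obtained by cutting one edge of the cycle and following the resulting path in either direction. In such an order, only the first and last sites can cost more than $O(1)$.

The next two lemmas are where $k\geqslant2$ matters. The first one removes, in particular, the blocks that absorb whole sites. For $k=1$ such blocks can contribute at leading order.

\begin{lemma}\label{lem:twolegs}
If some block of $\pi$ contains two legs of the same site, then $|\val(\pi)|\leqslant Cn\dm^{-1/2}$.
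\end{lemma}
\begin{proof}
Let $b$ be the block, $t$ the site, and $J\subset[k]$ the set of legs of $t$ that lie in $b$, so that $|J|\geqslant2$. Fix $j\in J$. Put $b$ first, followed by the sites in a cyclic order starting at $t$.

The flattening of $\kappa_b$ that isolates the leg $j$ of $t$ has bounded norm and rank at most $nd_j$. Hence $b$ costs $\|\kappa_b\|_\F\leqslant C\sqrt{nd_j}$. The edges from $t$ to earlier vertices are exactly the legs in $J$, so $t$ costs $\prod_{i\in J}d_i^{-1/2}$ by Lemma \ref{lem:flat}. The last site costs at most $\sqrt n$, and all other vertices cost $O(1)$. The product of the costs is at most $Cn\prod_{i\in J\setminus\{j\}}d_i^{-1/2}\leqslant Cn\dm^{-1/2}$.
\end{proof}

Call two distinct sites \emph{partners} if some block meets both.

\begin{lemma}\label{lem:twopartners}
If no block of $\pi$ contains two legs of the same site, and some site has at least two partners, then $|\val(\pi)|\leqslant Cn\dm^{-1/2}$.
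\end{lemma}
\begin{proof}
Let $t$ be such a site. Its legs lie in $k\geqslant2$ distinct blocks, each of which meets another site. We can choose two distinct blocks $b',b''$ among them, and two distinct sites $t',t''$ other than $t$, such that $b'$ meets $t'$ and $b''$ meets $t''$. Indeed, if we could not, all these blocks would meet one and the same site besides $t$, and $t$ would have a single partner.

Cut the cycle on the arc between $t'$ and $t''$ that avoids $t$, and order the sites so that $t'$ precedes $t$ and $t$ precedes $t''$. Put $b'$ immediately before $t$ and $b''$ immediately after $t$. Both blocks cost $O(1)$. The site $t$ has legs on both sides, so it costs at most $\dm^{-1/2}$. The first and last sites, which differ from $t$, together cost at most $n$. All other vertices cost $O(1)$.
\end{proof}

Call $\pi$ \emph{regular} if it is covered by neither lemma. Then each site has exactly one partner, so partnership is a pairing $\tau$ of the sites. Each block consists of one leg from each of two partners.

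\begin{lemma}\label{lem:crossing}
If $\pi$ is regular and $\tau$ has a crossing, then $|\val(\pi)|\leqslant CnN^{-1/2}$.
\end{lemma}
\begin{proof}
Let $t_1,t_2,t_3,t_4$ appear in this order around the cycle, with $t_1$ paired to $t_3$ and $t_2$ paired to $t_4$. These sites cut the cycle into four arcs, each with one endpoint in $\{t_1,t_3\}$ and one in $\{t_2,t_4\}$. Put $t_1$ first and $t_3$ next. Then list the interior sites of the four arcs, running through each arc from its endpoint in $\{t_1,t_3\}$. Finish with $t_2$ and then $t_4$.

Each interior site has one earlier and one later neighbor on the cycle. The site $t_2$ has its two neighbors on the cycle before it and its blocks after it. All these sites cost $O(1)$. The site $t_3$ has all its blocks before it and its two neighbors on the cycle after it, so it costs $N^{-1/2}$ by Lemma \ref{lem:flat}. Finally $t_1$ and $t_4$ together cost at most $n$.
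\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
By Lemmas \ref{lem:twolegs} and \ref{lem:twopartners}, the partitions that are not regular contribute $O(n\dm^{-1/2})$ to \eqref{eq:expansion}. A regular partition is specified by a pairing $\tau$ and, for each pair of sites, a bijection $\sigma\in S_k$ between their legs. Summing over the bijections produces the factor $\frac1N\cC$ for each pair, by \eqref{eq:perm}. The regular partitions with a given $\tau$ therefore add up to the term indexed by $\tau$ in Wick's formula for $\E\Tr(YY^\top)^r$. This proves the first equality in \eqref{eq:mean}. The second follows from Lemma \ref{lem:crossing} and \eqref{eq:ncmom}.

For \eqref{eq:fluct}, expand the fourth central moment of $\Tr(VV^\top)^r$ with \eqref{eq:diagram}. We obtain networks as above with four cycles. Call a block \emph{shared} if it meets several cycles. By inclusion--exclusion, the centering removes exactly the partitions in which some cycle meets no shared block.

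For any remaining partition, list the four cycles one after another, and put each shared block immediately after the first cycle it meets. Such a block costs $O(1)$, and it lies either before or after the whole of each cycle. On each cycle, choose a site $t$ that meets a shared block $b$. If $b$ comes before the cycle, use a cyclic order starting at $t$. If it comes after, use one ending at $t$. In both cases $t$ has an earlier and a later neighbor, so at most one site of the cycle costs more than $O(1)$. The value is thus $O((\sqrt n)^4)$, and dividing by $n^4$ gives \eqref{eq:fluct}.
\end{proof}

\paragraph{Removing the Wick ordering.}
We now return from $V$ to $U$.

\begin{lemma}\label{lem:unwick}
Under \textup{(H1)}, $F(U)-F(V)\to0$ almost surely.
\end{lemma}
\begin{proof}
For $J\subset[k]$, let $\bx_p^J=\bigotimes_{i\in J}\bx_p^{(i)}$ and $d_J=\prod_{i\in J}d_i$. If $|J|\geqslant2$ and $j\in J$, the joint cumulant tensor of $(\bx_p^{(i)})_{i\in J}$ has a flattening with $d_j$ rows and bounded norm. Its squared Frobenius norm is therefore at most $Cd_j\leqslant Cd_J/\dm$. Since first cumulants vanish, the moment--cumulant formula gives
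\begin{equation}\label{eq:smallmean}
\|\E\bx_p^J\|_\F^2\leqslant Cd_J/\dm\qquad\text{for all }J\neq\emptyset.
\end{equation}

Fix $K>0$, and call $p$ \emph{good} if $|\bx_p^{(i)}|^2\leqslant Kd_i$ for all $i$. For good $p$, induction on $|J|$ in \eqref{eq:wickdef} gives $\|\wick{\bx_p^J}\|_\F^2\leqslant C_Kd_J$. Up to the order of the tensor factors, the $p$-th row of $U-V$ is
\[
\frac1{\sqrt N}\sum_{J\subsetneq[k]}\wick{\bx_p^J}\otimes\E\bx_p^{[k]\setminus J}.
\]
By \eqref{eq:smallmean}, it has norm at most $C_K\dm^{-1/2}$ when $p$ is good.

The number of indices that are not good is at most $\sum_i\|\X{i}\|_\F^2/(Kd_i)$. We have $\E\|\X{i}\|_\F^2\leqslant Cnd_i$ and $\|\X{i}\|_\F^2-\E\|\X{i}\|_\F^2=\sum_{p,u}\wick{x^{(i)}_{pu}x^{(i)}_{pu}}$. By \eqref{eq:diagram}, the fourth moment of this sum is a sum of networks made of four identity matrices of size $nd_i$ and of blocks that each meet at least two of them. Each identity costs at most $\sqrt{nd_i}$ and each block costs $O(1)$, so this moment is $O((nd_i)^2)$. By the Borel--Cantelli lemma, almost surely $\|\X{i}\|_\F^2\leqslant Cnd_i$ for all large $n$. Lemma \ref{lem:pert} now gives $\limsup|F(U)-F(V)|\leqslant C/K$ almost surely, and $K$ is arbitrary.
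\end{proof}

\paragraph{Gaussian replacement.}
In this paragraph we assume (H3), and we prove the following comparison.

\begin{proposition}\label{prop:lind}
Let $U^{\mathrm g}$ be obtained from $U$ by replacing the rows $\bz_s^{(i)}$ by centered Gaussian vectors with the same covariances, independent of each other and of $\bx$. Then $\E|F(U)-F(U^{\mathrm g})|\to0$.
\end{proposition}

We first estimate the effect of one row of $Z^{(1)}$. Write $d=d_1$ and $N'=N/d$. For $D\in\R^{n\times N'}$ and $\bz\in\R^d$, let
\[
\Delta(\bz)=H_{D(\bz^\top\otimes\Id_{N'})/\sqrt d},\qquad\text{so that}\quad\|\Delta(\bz)\|=\frac{\|D\|\,|\bz|}{\sqrt d},\quad\|\Delta(\bz)\|_\F^2=\frac{2\|D\|_\F^2|\bz|^2}d.
\]

\begin{lemma}\label{lem:onestep}
Fix $a_0>0$. There is a sequence $\omega_n\to0$ with the following property. Let $\bz$ be a row of $Z^{(1)}$, and let $\bg$ be a centered Gaussian vector with the same covariance $\Sigma$. For every deterministic real symmetric matrix $H_0$ of size $n+N$ and every deterministic $D$ with $a\coloneqq\|D\|_\F^2\leqslant a_0$,
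\[
\left|\E\Tr(H_0+\Delta(\bz)-\zeta)^{-1}-\E\Tr(H_0+\Delta(\bg)-\zeta)^{-1}\right|\leqslant\omega_na.
\]
\end{lemma}
\begin{proof}
Put $G_0=(H_0-\zeta)^{-1}$ and $G=(H_0+\Delta-\zeta)^{-1}$. The resolvent identity gives
\[
\Tr G=\Tr G_0-\Tr(G_0^2\Delta)+\Tr(G_0^2\Delta G_0\Delta)-\Theta(\Delta),\qquad\Theta(\Delta)=\Tr(G_0^2\Delta G_0\Delta G\Delta).
\]
The first three terms have the same expectation for $\bz$ and for $\bg$, so we only need to compare the last one.

Let $\delta=\delta_n+d^{-1/2}$. The quadratic forms of both $\bz$ and $\bg$ satisfy the bound in (H3) with $C\delta$ in place of $\delta_n$. Let $\Omega$ be the event on which $|\bz|^2$ and $|\bg|^2$ are both at most $\Tr\Sigma+d$. Then $\mathbb P(\Omega^c)\leqslant C\delta$ and $\E[(|\bz|^2+|\bg|^2)\mathbf 1_{\Omega^c}]\leqslant C\delta d$. Since $G_0\Delta G=G_0-G$, we have $|\Theta(\Delta)|\leqslant2\eta^{-3}\|\Delta\|_\F^2$. The event $\Omega^c$ therefore contributes at most $C\delta a$.

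On $\Omega$, we have $\|\Delta\|\leqslant C$ and $\|\Delta\|_\F^2\leqslant Ca$. Fix $\eps>0$. Let $D'=\sum_{j=1}^\ell s_j\mathbf e_j\mathbf f_j^\top$ be the part of the singular value decomposition of $D$ with $s_j>\eps$, so that $\ell\leqslant a_0/\eps^2$. Define $\Delta'$ and $G'$ from $D'$. Then $\|\Delta-\Delta'\|+\|G-G'\|\leqslant C\eps$ on $\Omega$. In $\Theta$, replace $G$ and the three copies of $\Delta$ one at a time. Each difference contains a factor of operator norm at most $C\eps$ and two other factors of Frobenius norm at most $C\sqrt a$. Hence
\begin{equation}\label{eq:svd}
|\Theta(\Delta)-\Theta(\Delta')|\leqslant C\eps a\qquad\text{on }\Omega.
\end{equation}

If $a\leqslant\eps^2$, then $\Delta'=0$ and $\Theta(\Delta')=0$. Suppose that $a>\eps^2$. We can write $\Delta'=\Phi S\Phi^\top$, where $\Phi$ has the $2\ell$ columns $(\mathbf e_j,0)$ and $(0,\bz\otimes\mathbf f_j/\sqrt d)$, and $S$ is deterministic with $\|S\|\leqslant\sqrt{a_0}$. With $Q_1=\Phi^\top G_0\Phi$, $Q_2=\Phi^\top G_0^2\Phi$ and $Q=\Phi^\top G'\Phi$, we have
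\[
\Theta(\Delta')=\Tr(Q_2SQ_1SQS).
\]
These matrices have size $2\ell$ and bounded norm on $\Omega$. The resolvent identity gives $Q=Q_1-QSQ_1=Q_1-Q_1SQ$, and so
\[
Q(\bz)-Q(\bg)=\big(\Id-Q(\bz)S\big)\big(Q_1(\bz)-Q_1(\bg)\big)\big(\Id-SQ(\bg)\big).
\]
Thus, on $\Omega$, the difference $|\Theta(\Delta'(\bz))-\Theta(\Delta'(\bg))|$ is at most $C_\eps\sum_{m=1,2}\|Q_m(\bz)-Q_m(\bg)\|$. Each entry of $Q_m(\bz)$ is a constant, a linear form $\mathbf b^\top\bz/\sqrt d$ with $|\mathbf b|\leqslant\eta^{-m}$, or a quadratic form $\bz^\top B\bz/d$ with $\|B\|\leqslant\eta^{-m}$. It is therefore within $C\delta$ in $L^1$ of its mean, and this mean is the same for $\bg$. We obtain
\[
\E\left[|\Theta(\Delta'(\bz))-\Theta(\Delta'(\bg))|\mathbf 1_\Omega\right]\leqslant C_\eps\delta\leqslant C_\eps\eps^{-2}\delta a.
\]
Together with \eqref{eq:svd}, this bounds the quantity in the lemma by $(C\eps+C'_\eps\delta)a$ for every $\eps>0$. Take for $\omega_n$ the infimum of $C\eps+C'_\eps\delta$ over $\eps$.
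\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lind}]
We replace one factor at a time. All steps are alike, so we treat $\X{1}$. Let $\by_p=(N')^{-1/2}\bigotimes_{i\geqslant2}\bx_p^{(i)}$. The factors are independent, so $\E|\by_p|^2\leqslant C$. Fix $K>0$, and set $\by_p$ to zero whenever $|\by_p|>K$. By Lemma \ref{lem:pert}, this changes $F$ by at most $C/K^2$ in $L^1$, both before and after the replacement.

Now condition on the $\by_p$. Let $D_s$ be the $n\times N'$ matrix with rows $A^{(1)}_{ps}\by_p$, and let $a_s=\|D_s\|_\F^2$. Then
\[
U=\frac1{\sqrt d}\sum_sD_s\big({\bz_s^{(1)}}^\top\otimes\Id_{N'}\big),\qquad a_s\leqslant CK^2,\qquad\sum_sa_s\leqslant K^2\|A^{(1)}\|_\F^2\leqslant CK^2n.
\]
Replace the rows $\bz_s^{(1)}$ successively, and apply Lemma \ref{lem:onestep} conditionally on the other rows. The conditional mean of $F$ changes in total by at most $\frac{\omega_n}n\sum_sa_s\leqslant CK^2\omega_n$.

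The $s$-th summand of $U$ has rank at most $N'$. By \eqref{eq:tracenorm}, deleting it changes $F$ by at most $C\sqrt{N'a_s}\,|\bz_s^{(1)}|/(n\sqrt d)$. The Efron--Stein inequality then bounds the conditional variance of $F$, before or after the replacement, by $CN'n^{-2}\sum_sa_s\leqslant CK^2/d$. The two values of $F$ thus differ in $L^1$ by at most $C(K^{-2}+K^2\omega_n+Kd^{-1/2})$. Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

We can now assemble these results.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (H1). By Proposition \ref{prop:mom} and the Borel--Cantelli lemma, almost surely $\frac1n\Tr(VV^\top)^r-\int x^r\mu_n^\cC(\dd x)\to0$ for every $r$. The measures $\mu_n^\cC$ are supported in a fixed compact set, so every subsequence has a further subsequence along which they converge to a measure determined by its moments. Hence $F(V)-f_n\to0$ almost surely, and Lemma \ref{lem:unwick} gives \eqref{eq:goal} almost surely.

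Assume (H2). Let $\bxi'$ be obtained by truncating each entry of $\bxi$ at level $T$, then centering it and rescaling it to variance one. By uniform integrability this is possible for large $T$, the new entries are uniformly bounded, and $\eps_T\coloneqq\sup_{n,s}\E(\xi_s-\xi_s')^2\to0$ as $T\to\infty$. The vector $\bx'=L\bxi'$ has the same covariance as $\bx$ and satisfies (H1) by Lemma \ref{lem:examples}. So its matrix $U'$ satisfies \eqref{eq:goal} with the same $f_n$. Moreover $\E|\bx_p^{(i)}-\bx_p'^{(i)}|^2\leqslant C\eps_Td_i$. Suppose that, for every $i$, the vectors $\bx_p^{(i)}$ and $\bx_p'^{(i)}$ have norm at most $K\sqrt{d_i}$ and differ by at most $h\sqrt{d_i}$. Then the $p$-th row of $U-U'$ has norm at most $kK^{k-1}h$. By Markov's inequality and Lemma \ref{lem:pert},
\[
\E|F(U)-F(U')|\leqslant C\left(K^{k-1}h+K^{-2}+\eps_Th^{-2}\right).
\]
Letting $n\to\infty$, $T\to\infty$, $h\to0$ and $K\to\infty$, in this order, gives \eqref{eq:goal} in probability.

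Assume (H3). The Gaussian family of Proposition \ref{prop:lind} has the same covariance as $\bx$, and it satisfies (H1) because its higher cumulants vanish. That proposition therefore gives \eqref{eq:goal} in probability. Since $F$ and $f_n$ are bounded, we also have $\E F(U)-f_n\to0$. If every $A^{(i)}=\Id$, the rows of $U$ are independent, and changing one of them changes $F$ by at most $C/n$. McDiarmid's inequality and the Borel--Cantelli lemma then give $F(U)-\E F(U)\to0$ almost surely.
\end{proof}

\paragraph{Explicit limits.}
Both corollaries follow from one observation about the deterministic measures.

\begin{lemma}\label{lem:sep}
Suppose that $\bx$ has bounded covariance and that $\cC_{p\bu,q\bv}=\widehat R_{pq}T_{\bu\bv}$, where $\widehat R,T\succeq0$ have bounded norms and limiting spectra $\rho,\nu$. Then $\mu_n^\cC\to\rho\boxtimes\MP_\gamma(\nu)$ weakly.
\end{lemma}
\begin{proof}
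We may take $Y=N^{-1/2}\widehat R^{1/2}\Gamma T^{1/2}$, with $\Gamma$ as in Definition \ref{def:mp}. The matrix $\frac1N\Gamma T\Gamma^\top$ is orthogonally invariant, hence asymptotically free from $\widehat R$ \cite{CS06}. So the expected moments of $YY^\top$ converge to those of $\rho\boxtimes\MP_\gamma(\nu)$. By \eqref{eq:mean}, applied to a Gaussian vector with the covariance of $\bx$, so do the moments of $\mu_n^\cC$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sep}]
Only the identity permutation contributes to \eqref{eq:perm}. Lemma \ref{lem:sep} applies with $\widehat R=\bigodot_iR^{(i)}$, which is a principal submatrix of $\bigotimes_iR^{(i)}$, and $T=\bigotimes_i\Sigma^{(i)}$. The eigenvalues of $T$ are the products of those of its factors, so $\nu=\mu_1\circledast\dots\circledast\mu_k$, as in \cite[Lemma 2.3]{BZ26}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dep}]
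Let $B=\bigotimes_iB_i$, and let $\Pi$ be the average of the $k!$ operators that permute the factors of $(\R^D)^{\otimes k}$. Then \eqref{eq:perm} has the form required by Lemma \ref{lem:sep}, with $\widehat R=R^{\odot k}$ and $T=k!\,B^\top\Pi B$. The matrix $P=\sum_\sigma\bigotimes_iK_{\sigma(i)}$ commutes with the projection $\Pi$, and $k!\,\Pi BB^\top\Pi=\Pi P$. Hence, for $m\geqslant1$,
\[
\Tr T^m=\Tr(\Pi P^m)=\frac1{k!}\Tr P^m+O(D^{k-1}).
\]
Indeed, $P^m$ is a sum of $(k!)^m$ tensor products of bounded matrices, and composing one of them with a permutation other than the identity gives a product of at most $k-1$ traces. It follows that $\frac1N\Tr T^m\to\theta\int x^m\lambda(\dd x)$ for all $m\geqslant1$. Since $\|T\|$ is bounded, $\limspec(T)=(1-\theta)\delta_0+\theta\lambda$.
\end{proof}

\paragraph{Counterexamples.}
For $d=4^m$, there exist $d/2$ orthonormal bases of $\R^d$ such that any two vectors from different bases have inner product $\pm d^{-1/2}$ \cite{CCKS97}. Let $\bv_1,\dots,\bv_n$ be the $n=d^2/2$ vectors of these bases. Let $J$ be the $n\times n$ matrix of ones, and let $J'$ be its block-diagonal part, with one block for each basis. Then
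\begin{equation}\label{eq:mub}
\big(\langle\bv_p,\bv_q\rangle^2\big)_{p,q}=\Id+\frac{J-J'}d,\qquad\rank(J-J')\leqslant\frac d2.
\end{equation}
The traceless matrices $E_p=\bv_p\bv_p^\top-\Id/d$ have Gram matrix $\Id-J'/d$, which is an orthogonal projection.

\begin{proof}[Proof of Proposition \ref{prop:counter}]
(a) Let $X$ have rows $\sqrt d\,\eps_p\bth_p$, where $\bth_p=O\bv_p$, the matrix $O$ is Haar distributed on $\mathrm O(d)$, and the $\eps_p$ are uniform signs, independent of each other and of $O$. Then $X$ is centered with identity covariance. Let $\X{1},\X{2}$ be independent copies of $X$. The matrix $M$ is conjugate to \eqref{eq:mub} by a diagonal matrix of signs, so $\limspec(M)=\delta_1$. On the other hand, $\mu_n^\cC\to\MP_{1/2}(\delta_1)\neq\delta_1$ by Lemma \ref{lem:sep}.

It remains to check the variance bound in (Q). For a symmetric matrix $B$ with $d\times d$ blocks $B_{pq}$, the quadratic form equals
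\[
d\sum_p\bth_p^\top B_{pp}\bth_p+2d\sum_{p<q}\eps_p\eps_q\,\bth_p^\top B_{pq}\bth_q.
\]
Because of the signs, the first sum and the individual terms of the second are uncorrelated. Let $B_p^\circ$ be the traceless part of $B_{pp}$. The group $\mathrm O(d)$ acts irreducibly on traceless symmetric matrices, a space of dimension $h=(d-1)(d+2)/2$. By Schur orthogonality, the first sum has variance
\[
\frac{d^2}h\sum_{p,q}\langle B_p^\circ,B_q^\circ\rangle\langle E_p,E_q\rangle\leqslant2\sum_p\|B_{pp}\|_\F^2.
\]
For $p\neq q$, write $\bth_q=c\,\bth_p+\sqrt{1-c^2}\,\bth'$. Here $c^2\leqslant1/d$ and, given $\bth_p$, the vector $\bth'$ is uniform on the unit sphere of $\bth_p^\perp$. Thus
\[
d^2\,\E(\bth_p^\top B_{pq}\bth_q)^2\leqslant d^2\Big(\frac1d+\frac1{d-1}\Big)\E|B_{pq}^\top\bth_p|^2\leqslant3\|B_{pq}\|_\F^2,
\]
and (Q) follows.

(b) Let the rows of $\X{1}=\X{2}$ be $\sqrt d\,\eps_p\bv_{j_p}$, where the signs $\eps_p$ and the indices $j_p\in[n]$ are independent and uniform. Each row $\by$ is centered with identity covariance, and
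\[
\Var(\by^\top B\by)=\frac{d^2}n\sum_j\langle B,E_j\rangle^2\leqslant2\|B\|_\F^2.
\]
By \eqref{eq:mub}, $M$ differs by a matrix of rank at most $d/2=o(n)$ from $(\mathbf 1_{j_p=j_q})_{p,q}$, whose eigenvalues are integers. Every weak limit point of its eigenvalue distribution is therefore supported on the integers. But the computation in the proof of Corollary \ref{cor:dep} shows that $\mu_n^\cC$ converges to the Marchenko--Pastur law of shape $2\gamma=1$, which has a density.
\end{proof}

\end{document}
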